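# Testable Learning Is Identity Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Testable agnostic learning, its tolerant version, learning with distribution shift and learning with heavy contamination all ask for guarantees on data that may violate a distributional assumption. The general algorithms for these models have been derived separately from one sufficient condition, the existence of sandwiching polynomials. This leaves open whether the models themselves are related, and whether sandwiching is needed. We answer both questions for every concept class and every reference distribution that can be sampled.

For arbitrary algorithms and up to polynomial overhead, testable learning is equivalent to an unlabelled problem: identity testing in the integral probability metric generated by the class. If the class contains the constants, both are equivalent to agnostic testable learning with distribution shift. Every tester-learner, whatever its approximation guarantee, can be made tolerant and can be made to withstand heavy contamination. For statistical query algorithms, sandwiching by functions of bounded kernel norm is necessary and sufficient. For symmetric classes on the Boolean cube, we obtain lower bounds in terms of sandwiching degree.

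## 1 Introduction

Efficient agnostic learners usually assume that the examples follow a known distribution $D$, and this assumption cannot be checked from a small sample. Rubinfeld and Vasilyan (2023) proposed *testable learning* as a remedy. The algorithm may reject its input, it must accept when the marginal is $D$, and any classifier it returns must be nearly optimal on the actual data.

Several more demanding models have followed. A *tolerant* tester-learner must also accept marginals that are close to $D$ (Goel et al., 2024). In *testable learning with distribution shift* (TDS), the classifier is evaluated on a distribution from which no labels are available (Klivans et al., 2024). Under *heavy contamination*, the clean examples are a small minority of the input (Klivans et al., 2025).

Each model has a general algorithm that works when every concept lies between two low-degree polynomials that are close on average under $D$. Klivans et al. (2026a) give an overview. These results do not say whether an efficient algorithm in one model yields one in another. They therefore do not apply to tester-learners obtained by other means, such as the polynomial-time ones for halfspaces. Nor do they say whether sandwiching is necessary.

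We resolve these questions through the integral probability metric (IPM) $d_{\mathcal C}$ of the concept class $\mathcal C$. Our main result takes the form

$$\boxed{\ \text{testable learning}\iff\text{testing } Q=D \text{ against } d_{\mathcal C}(Q,D)>\epsilon\iff\text{TDS learning}\ }$$

where the reductions are black-box, have polynomial overhead, and change the accuracy by a constant factor. A test that rejects a distribution reveals a function distinguishing it from one that the test accepts. We use these functions to reweight the data and to complete it with draws from $D$, until the test accepts. Its soundness then gives a guarantee on the original data.

We prove three theorems. The first two concern arbitrary algorithms (Section 3), and the third concerns statistical query (SQ) algorithms (Section 4).

▷ **(Theorem 1)** Testable learning and identity testing in $d_{\mathcal C}$ are equivalent. They imply TDS learning, and are equivalent to it when $\mathcal C$ contains the constants.

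▷ **(Theorem 2)** Every tester-learner yields a tolerant one and a learner for heavy contamination. The tolerance costs the smallest possible additional error. The contamination ratio enters the running time only polynomially, which is new even for halfspaces.

▷ **(Theorem 3)** The SQ complexity of testable learning is polynomially equivalent to the kernel norm needed to sandwich the class.

## 2 Preliminaries

### 2.1 Notation

Let $\Omega$ be a standard Borel space, $\mathcal C$ a class of measurable functions $\Omega\to\{0,1\}$, and $D$ a distribution on $\Omega$. Throughout, $\epsilon\in(0,1)$.

For a finite measure $\mu$ we write $\mu[g]=\int g\,d\mu$, and $g\mu$ is the measure with density $g$. The normalization $\bar\mu=\mu/\mu[1]$ satisfies

$$|\bar\mu[g]-\mu[g]|\le|\mu[1]-1|\cdot\sup|g|. \tag{1}$$

For $p:\Omega\to[0,1]$, the labelled measure $\mu\otimes p$ has marginal $\mu$ and label $y\sim\mathrm{Bernoulli}(p(x))$.

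A classifier is a function $h:\Omega\to[0,1]$, which predicts $1$ with probability $h(x)$. Its loss is $\ell_h(x,y)=|h(x)-y|$. For a labelled distribution $P$, set $\mathrm{err}_P(h)=P[\ell_h]$ and $\mathrm{opt}_P=\inf_{c\in\mathcal C}\mathrm{err}_P(c)$. We use the IPM (Müller, 1997) and the divergence

$$d_{\mathcal C}(Q,D)=\sup_{c\in\mathcal C}|Q[c]-D[c]|,\qquad \mathrm{TV}_K(Q,D)=\sup_S\big(Q(S)-K\,D(S)\big),\quad K\ge1.$$

Thus $\mathrm{TV}_1$ is total variation distance, and $\mathrm{TV}_K(Q,D)=0$ means $Q\le KD$.

An algorithm has *cost* $T$ if $T$ bounds its sample size, its running time and the time to evaluate its output. Arithmetic operations and draws from $D$ take unit time.

### 2.2 Background and Related Work

**Definition 1 (Tester-learner).** Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing. A *$\psi$-tester-learner* receives samples from an arbitrary labelled distribution $P$ with marginal $Q$. It either rejects, or accepts and returns a classifier $h$.

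- The probability that it accepts with $\mathrm{err}_P(h)>\psi(\mathrm{opt}_P)$ is at most $1/10$.
- If $Q=D$, it accepts with probability at least $9/10$.

It is *$(K,\tau)$-tolerant* if the second condition holds whenever $\mathrm{TV}_K(Q,D)\le\tau$. An *$\epsilon$-tester-learner* is the case $\psi(t)=t+\epsilon$.

**Definition 2 (Identity tester).** An *$\epsilon$-identity tester* receives unlabelled samples from $Q$. It accepts with probability at least $9/10$ if $Q=D$, and with probability at most $1/10$ if $d_{\mathcal C}(Q,D)>\epsilon$.

**Definition 3 (TDS learner).** An *$\epsilon$-TDS learner* receives labelled samples from a distribution $P$ with marginal $D$, and unlabelled samples from the marginal $Q$ of an arbitrary labelled distribution $P'$. Put $\lambda=\inf_{c\in\mathcal C}(\mathrm{err}_P(c)+\mathrm{err}_{P'}(c))$. The probability that it accepts with $\mathrm{err}_{P'}(h)>\lambda+\epsilon$ is at most $1/10$. If $Q=D$, it accepts with probability at least $9/10$.

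**Definition 4 (Heavy contamination).** Let $P$ have marginal $D$. A distribution $P_{\rm in}$ is an *oblivious $K$-contamination* of $P$ if $P\le KP_{\rm in}$. It is an *adaptive $K$-contamination* if it is uniform on $KN$ examples, of which $N$ are independent draws from $P$ and the rest are chosen by an adversary who sees those draws. We write $\mathrm{opt}_{\rm in}=\mathrm{opt}_{P_{\rm in}}$.

Sandwiching polynomials are dual to moment matching (Bazzi, 2009), and Gollakota et al. (2023a) showed that they suffice for testable learning. They also suffice for tolerance and contamination (Goel et al., 2024; Klivans et al., 2025), and for TDS learning (Klivans et al., 2024; Chandrasekaran et al., 2024). Chandrasekaran et al. (2026) use them for the PQ model of Goldwasser et al. (2020), in which the learner may abstain on individual points. For ordinary agnostic learning, polynomial approximation is known to be necessary for SQ algorithms under the uniform and Gaussian distributions (Dachman-Soled et al., 2015; Diakonikolas et al., 2021).

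The closest reductions are the following. Chandrasekaran et al. (2024) obtain TDS learners from tests of localized discrepancy, and Stavropoulos (2026) relates distribution shift to multiaccuracy. Klivans et al. (2026b) prove that TDS and PQ learning are equivalent in the distribution-free setting. Vadhan (2017) and Kothari and Livni (2018) derive learners from refutation algorithms by a hybrid argument and boosting. Lange and Qiao (2026) connect refutation to testable learning. Parts (a) and (b) of Theorem 1 adapt this approach to unlabelled tests.

We also use boosting for indistinguishability (Trevisan et al., 2009; Hébert-Johnson et al., 2018), the thresholding of multiaccurate predictors (Gopalan et al., 2023), and importance weights computed from a classifier (Bickel et al., 2007). Our reweighting is related to the dense model theorem (Reingold et al., 2008).

## 3 Testable Learning and Identity Testing

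**Theorem 1.** *For every $\mathcal C$ and $D$, each of the following conversions takes an algorithm of cost $T$ to one of cost $\mathrm{poly}(T,1/\epsilon)$.*

*(a) An $\epsilon$-tester-learner yields a $6\epsilon$-identity tester.*

*(b) An $\epsilon$-identity tester yields a $5\epsilon$-tester-learner.*

*(c) An $\epsilon$-identity tester yields a $9\epsilon$-TDS learner.*

*(d) If $\mathcal C$ contains both constants, an $\epsilon$-TDS learner yields a $2\epsilon$-identity tester.*

*Proof (sketch; the full proof follows the references).* For (a) and (d), we supply artificial labels. For (b), we maintain a predictor $p$ and test the marginal reweighted by $1+y-p(x)$. A rejection lets us improve $p$, and an acceptance certifies that no concept correlates with the residual. For (c), we reweight the test marginal, complete it with part of $D$, and combine the result with $D$ in the proportions $p$ and $1-p$. Acceptance then bounds the disagreement between $p$ and every concept. ∎

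Some polynomial overhead is unavoidable. For all Boolean functions on $n$ equally likely points and small constant accuracy, identity testing takes $O(\sqrt n)$ samples (Paninski, 2008), whereas learning takes $\Omega(n)$.

Part (c) follows from a stronger statement in the PQ model, where the learner predicts at $x$ only with probability $w(x)$.

**Proposition 1.** *Given an $\epsilon$-identity tester of cost $T$ and $K\ge1$, there is an algorithm of cost $\mathrm{poly}(T,K,1/\epsilon)$ that takes the input of Definition 3 and returns $p,w:\Omega\to[0,1]$. With probability at least $0.99$,*

$$D[1-w]\le\frac1{4K}+\epsilon,\qquad Q[1-w]\le \mathrm{TV}_K(Q,D)+\frac{K\epsilon}{3},$$

$$P'[w\,\ell_p]\le\inf_{c\in\mathcal C}\big(\mathrm{err}_{P'}(c)+K\,\mathrm{err}_P(c)\big)+8K\epsilon .$$

Theorem 1 concerns additive error. The next result applies the reweighting directly to a tester-learner, so it holds for any guarantee $\psi$.

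**Theorem 2.** *Suppose there is a $\psi$-tester-learner of cost $T$. For all $\epsilon$, $\tau\in[0,1]$ and $K\ge1$, the following algorithms exist, with cost $\mathrm{poly}(T,K,1/\epsilon)$.*

*(a) A $(1,\tau)$-tolerant tester-learner with error $\psi(\mathrm{opt}_P+\tau/2+\epsilon)+\epsilon$.*

*(b) If $\psi(t)=t+\epsilon$, a $(K,\tau)$-tolerant tester-learner with error $\mathrm{opt}_P+\tau/2+2K\epsilon$.*

*(c) A learner that, given samples from an oblivious $K$-contamination of $P$, returns with probability at least $9/10$ a classifier with*

$$\mathrm{err}_P(h)\le\psi(K\,\mathrm{opt}_{\rm in}+\epsilon)+\epsilon .$$

*If the tester-learner sees each example through a fixed $b$-bit encoding and uses at most $T$ random bits, then (c) also holds for adaptive contamination with $N\ge\mathrm{poly}(T,b,1/\epsilon)$.*

By (b), a tester-learner for the single distribution $D$ gives one that accepts every $Q\le KD$, without knowing its density.

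The term $\tau/2$ cannot be improved. Let $D$ be a point mass in a large finite domain, and let $\mathcal C$ contain all Boolean functions. Rejecting upon seeing any other point, and otherwise returning the majority label, gives an $\epsilon$-tester-learner with $O(\epsilon^{-2})$ samples. Now spread mass $\tau$ over the other points and label them by a random function. Then $\mathrm{opt}_P=0$, but a learner with few samples has error at least $\tau/2-o(1)$.

Under the standard Gaussian on $\mathbb R^d$, homogeneous halfspaces have a tester-learner with error $O(\mathrm{opt})+\epsilon$ and cost $\mathrm{poly}(d,1/\epsilon)$ (Diakonikolas et al., 2023; Gollakota et al., 2023b). General halfspaces have one with error $\mathrm{opt}+\epsilon$ and cost $d^{\tilde O(1/\epsilon^2)}$ (Gollakota et al., 2023a). Theorem 2 immediately gives the following.

**Corollary 1.** *Under the standard Gaussian, these guarantees are achievable.*

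| Halfspaces | Model | Error | Cost |
|---|---|---|---|
| Homogeneous | $(1,\tau)$-tolerant | $O(\mathrm{opt}+\tau)+\epsilon$ | $\mathrm{poly}(d,1/\epsilon)$ |
| Homogeneous | Oblivious $K$-contamination | $O(K\,\mathrm{opt}_{\rm in})+\epsilon$ | $\mathrm{poly}(d,K,1/\epsilon)$ |
| General | $(1,\tau)$-tolerant | $\mathrm{opt}+\tau/2+\epsilon$ | $d^{\tilde O(1/\epsilon^2)}$ |
| General | Oblivious $K$-contamination | $K\,\mathrm{opt}_{\rm in}+\epsilon$ | $d^{\tilde O(1/\epsilon^2)}\,\mathrm{poly}(K)$ |

The contamination algorithm of Klivans et al. (2025) needs sandwiching error that decreases with $K$, which places $K$ in the exponent of $d$. Ours calls the tester-learner at an accuracy independent of $K$. Their classifier is Boolean, whereas ours is randomized, and thresholding ours can double its error. In Theorem 2(a) and (b), Boolean classifiers cost only an additional $O(\epsilon)$, as the proof shows.

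## 4 Sandwiching and Statistical Queries

An SQ algorithm with tolerance $\xi$ accesses $P$ through queries $F:\Omega\times\{0,1\}\to[-1,1]$, each answered within $\xi$ of $P[F]$. It may be randomized and adaptive, and it must succeed against every valid oracle. Here we count only queries.

**Definition 5 (Kernel sandwiching).** The class $\mathcal C$ is *$(B,\epsilon)$-sandwiched* if there is a measurable map $\phi$ from $\Omega$ to the unit ball of a separable Hilbert space with the following property. For every $c\in\mathcal C$ there are functions $g_\pm=b_\pm+\langle u_\pm,\phi\rangle$ such that

$$g_-\le c\le g_+\ \text{ on }\Omega,\qquad D[g_+-g_-]\le\epsilon,\qquad\|u_\pm\|\le B.$$

**Theorem 3.** *For every $\mathcal C$ and $D$ the following hold.*

*(a) If there is an SQ $\epsilon$-tester-learner with $q\ge1$ queries of tolerance $\xi\le\epsilon$, then $\mathcal C$ is $(4\epsilon\sqrt q/\xi,\ 8\epsilon)$-sandwiched.*

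*(b) If $\mathcal C$ is $(B,\epsilon)$-sandwiched with $B\ge1$, then there is an SQ $10\epsilon$-tester-learner with $\tilde O(B^4/\epsilon^4)$ queries of tolerance $\epsilon^2/(400B^2)$. Its decision to reject does not use the labels.*

Assuming $\xi\le\epsilon$ loses no generality, since an algorithm remains correct with a more accurate oracle.

For (a), we run the algorithm on random labels and collect its queries, as in the analysis of SQ decision problems by Feldman (2017). These queries define a maximum mean discrepancy ball around $D$ on which every concept has nearly constant mean. The duality between worst-case expectations over an IPM ball and norm penalties (Husain, 2020, Theorem 1) converts this into pointwise bounds. We prove the case we need as Lemma 5.

Under symmetry, the obstruction can be expressed through polynomials.

**Corollary 2.** *Let $D$ be uniform on $\{\pm1\}^n$ with $n$ even, and let $\mathcal C$ be invariant under permutations and sign changes of the coordinates. Suppose some $c\in\mathcal C$ depends on at most $n/2$ coordinates and has no sandwiching polynomials of degree at most $k$ with $D[g_+-g_-]\le8\epsilon$. Then every SQ $\epsilon$-tester-learner with $q\ge1$ queries of tolerance $\xi\le\epsilon$ satisfies*

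$$q/\xi^2\ge\binom{n/2}{\lfloor k/2\rfloor}.$$

This matches the form $(n/k)^{O(k)}$ of degree-$k$ moment matching.

## 5 Conclusion

Testable learning, tolerant testable learning and, for classes containing the constants, agnostic TDS learning have the same complexity as one unlabelled testing problem. For SQ algorithms, that complexity is governed by sandwiching.

Our reductions need samples from $D$, so they do not cover a reference distribution known only to belong to a family. The equivalence with TDS learning concerns additive error and does not cover guarantees of the form $O(\lambda)+\epsilon$. For PQ learning and heavy contamination, we prove implications in one direction only.

## References

Bazzi, L. (2009). Polylogarithmic independence can fool DNF formulas. *SIAM J. Comput.*

Bickel, S., Brückner, M., and Scheffer, T. (2007). Discriminative learning for differing training and test distributions. *ICML*.

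Chandrasekaran, G., Gkrinias, G., Klivans, A., Stavropoulos, K., and Vasilyan, A. (2026). Iterative Chow filtering for learning with distribution shift. arXiv:2605.17251.

Chandrasekaran, G., Klivans, A., Kontonis, V., Stavropoulos, K., and Vasilyan, A. (2024). Efficient discrepancy testing for learning with distribution shift. *NeurIPS*.

Dachman-Soled, D., Feldman, V., Tan, L.-Y., Wan, A., and Wimmer, K. (2015). Approximate resilience, monotonicity, and the complexity of agnostic learning. *SODA*.

Diakonikolas, I., Kane, D., Kontonis, V., Liu, S., and Zarifis, N. (2023). Efficient testable learning of halfspaces with adversarial label noise. *NeurIPS*.

Diakonikolas, I., Kane, D., Pittas, T., and Zarifis, N. (2021). The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. *COLT*.

Feldman, V. (2017). A general characterization of the statistical query complexity. *COLT*.

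Goel, S., Shetty, A., Stavropoulos, K., and Vasilyan, A. (2024). Tolerant algorithms for learning with arbitrary covariate shift. *NeurIPS*.

Goldwasser, S., Kalai, A., Kalai, Y., and Montasser, O. (2020). Beyond perturbations: learning guarantees with arbitrary adversarial test examples. *NeurIPS*.

Gollakota, A., Klivans, A., and Kothari, P. (2023a). A moment-matching approach to testable learning and a new characterization of Rademacher complexity. *STOC*.

Gollakota, A., Klivans, A., Stavropoulos, K., and Vasilyan, A. (2023b). Tester-learners for halfspaces: universal algorithms. *NeurIPS*.

Gopalan, P., Hu, L., Kim, M., Reingold, O., and Wieder, U. (2023). Loss minimization through the lens of outcome indistinguishability. *ITCS*.

Hébert-Johnson, Ú., Kim, M., Reingold, O., and Rothblum, G. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*.

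Husain, H. (2020). Distributional robustness with IPMs and links to regularization and GANs. *NeurIPS*.

Klivans, A., Stavropoulos, K., and Vasilyan, A. (2024). Testable learning with distribution shift. *COLT*.

Klivans, A., Stavropoulos, K., Tian, K., and Vasilyan, A. (2025). The power of iterative filtering for supervised learning with (heavy) contamination. *NeurIPS*.

Klivans, A., Stavropoulos, K., and Vasilyan, A. (2026a). Sandwiching polynomials for geometric concepts with low intrinsic dimension. arXiv:2602.24178.

Klivans, A., Patel, S., Stavropoulos, K., and Vasilyan, A. (2026b). Equivalence of coarse and fine-grained models for learning with distribution shift. Preprint.

Kothari, P. and Livni, R. (2018). Improper learning by refuting. *ITCS*.

Lange, J. and Qiao, M. (2026). Limitations of membership queries in testable learning. *ITCS*.

Müller, A. (1997). Integral probability metrics and their generating classes of functions. *Adv. Appl. Probab.*

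Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory*.

Reingold, O., Trevisan, L., Tulsiani, M., and Vadhan, S. (2008). Dense subsets of pseudorandom sets. *FOCS*.

Rubinfeld, R. and Vasilyan, A. (2023). Testing distributional assumptions of learning algorithms. *STOC*.

Stavropoulos, K. (2026). Multiaccuracy as an error benchmark for learning with distribution shift. arXiv:2611.19701.

Trevisan, L., Tulsiani, M., and Vadhan, S. (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*.

Vadhan, S. (2017). On learning vs. refutation. *COLT*.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## Proofs of Main Results

Let $A$ be the given algorithm, $m\ge1$ its sample size, and $\mathrm{acc}(R)$ its acceptance probability on samples from $R$. Except in the proof of Theorem 3, set

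$$\gamma=\min\{\epsilon/20,\ 1/(300m)\},\qquad\text{so that}\qquad 1/(16m)>18\gamma .$$

Each reduction makes polynomially many randomized subroutine calls, with fresh samples. We give each call a failure probability $\delta$ small enough that all calls succeed with probability $0.99$, and we argue on that event. Expectations are estimated using Hoeffding's inequality. Reweighted distributions are sampled by rejection, which in every case below succeeds with probability $\Omega(1/K)$ or more per trial. A reduction halts if it exceeds its polynomial time bound.

A *restriction* of $A$ is its acceptance indicator, viewed as a function of one example after fixing all other examples and the random bits.

**Lemma 1 (Challenge).** *Suppose we can sample from $R$ and $R'$, and $\mathrm{acc}(R')\ge0.9$. There is a procedure $\mathrm{Challenge}(R,R')$, using $\mathrm{poly}(m,\log(1/\delta))$ runs of $A$, that with probability $1-\delta$ does one of the following:*

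- *it passes, and $\mathrm{acc}(R)\ge1/2$;*
- *it returns a restriction $f$ with $R'[f]-R[f]\ge1/(16m)$.*

*Proof.* Estimate $\mathrm{acc}(R)$ within $0.05$, and pass if the estimate is at least $0.55$. Otherwise $\mathrm{acc}(R')-\mathrm{acc}(R)\ge1/4$.

Choose a position uniformly. Fill the earlier positions from $R'$ and the later ones from $R$, and draw the random bits. By telescoping, the resulting restriction has expected gap $R'[f]-R[f]$ at least $1/(4m)$. The gap is at most $1$, so it is at least $1/(8m)$ with probability at least $1/(8m)$. Draw $O(m\log(1/\delta))$ restrictions, estimate each gap within $1/(32m)$, and return the best. ∎

If $A$ is an $\epsilon$-identity tester, a pass certifies $d_{\mathcal C}(R,D)\le\epsilon$. If $A$ is a $\psi$-tester-learner, then after a pass each run on $R$ returns a classifier of error at most $\psi(\mathrm{opt}_R)$ with probability at least $0.4$. Repeating it and estimating the errors within $\gamma$ gives an output $h$ of $A$ with

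$$\mathrm{err}_R(h)\le\psi(\mathrm{opt}_R)+2\gamma. \tag{2}$$

Next fix a labelled distribution $R$ and a predictor $p:\Omega\to[0,1]$, initially equal to $1/2$. To *audit $p$ against $g$*, where $|g|\le2$, estimate $R[(y-p)g]$ within $\gamma$. If the estimate has absolute value less than $2\gamma$, the audit *passes*. Otherwise it *fails*, and we replace $p$ by $p\pm\gamma g/4$, with the sign of the estimate, clipped to $[0,1]$.

**Lemma 2 (Audits).** *A passed audit implies $|R[(y-p)g]|\le3\gamma$. In any sequence of audits, at most $\gamma^{-2}$ fail.*

*Proof.* The first claim is immediate. In a failed audit, the true expectation has the sign of the estimate and absolute value at least $\gamma$. Clipping cannot increase $|y-p|$. Hence $R[(y-p)^2]$ decreases by at least $\gamma^2/2-\gamma^2/4=\gamma^2/4$. Its initial value is $1/4$. ∎

The algorithms that use audits proceed in rounds, and a failed audit immediately starts a new round. Every update at $x$ depends on the current predictors at that same $x$ and on $O(1)$ runs of $A$. Replaying the updates in order therefore evaluates the predictors in polynomial time.

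To compare $Q$ with $D$, we maintain a predictor $\pi$ for the labelled distribution $\frac12(Q\otimes1+D\otimes0)$. Given $K\ge1$, define

$$a=\frac1{\max\{K(1-\pi),\pi\}},\qquad w=Ka(1-\pi),\qquad v=a\pi,\qquad G=\frac{wQ}{K}+(1-v)D .$$

Then $0<a\le2$ and $w,v\in[0,1]$. To *balance against $g$*, where $|g|\le1$, means to audit $\pi$ against $ag$. The *basic checks* are to balance against $1$, $\mathbf 1_{\{w<1\}}$ and $1-w$.

**Lemma 3 (Weights).** *If balancing against $g$ passes, then $|G[g]-D[g]|\le6\gamma$. If the basic checks pass, then*

$$|G[1]-1|\le6\gamma,\qquad Q[1-w]\le\mathrm{TV}_K(Q,D)+6K\gamma,\qquad D[1-w]\le\frac1{4K}+6\gamma .$$

*Proof.* We have

$$G[g]-D[g]=Q[wg]/K-D[vg]=Q[(1-\pi)ag]-D[\pi ag].$$

This is twice the audited expectation, so Lemma 2 gives the first claim and the bound on $G[1]$.

On $W=\{w<1\}$ we have $v=1$. Taking $g=\mathbf 1_W$ gives $Q[w\mathbf 1_W]\ge K D(W)-6K\gamma$. Hence $Q[1-w]\le Q(W)-KD(W)+6K\gamma$.

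Taking $g=1-w$ gives $D[1-w]\le Q[w(1-w)]/K+6\gamma$, and $w(1-w)\le1/4$. ∎

For a labelled distribution $P$ with marginal $Q$ and a predictor $p$, define the signed measure $\sigma[g]=P[(y-p)g]$, and let $h_p=\mathbf 1_{\{p>1/2\}}$. Every Boolean function $g$ satisfies

$$\mathrm{err}_P(g)=Q[|p-g|]+\sigma[1-2g],\qquad |p-h_p|\le|p-g|. \tag{3}$$

**Lemma 4 (Prediction).** *Given an $\epsilon$-identity tester of cost $T$, there is an algorithm of cost $\mathrm{poly}(T,1/\epsilon)$ with the following behaviour when its subroutine calls succeed. It does not reject if $Q=D$. Whenever it does not reject, it returns $p$ such that, for all $c\in\mathcal C$,*

$$Q[|p-c|]\le\mathrm{err}_P(c)+5\epsilon,\qquad \mathrm{err}_P(h_p)\le\mathrm{err}_P(c)+5\epsilon .$$

*Proof.* Estimate $\mathrm{acc}(Q)$ within $0.05$, and reject if the estimate is below $0.55$. If we continue, then $d_{\mathcal C}(Q,D)\le\epsilon$.

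In each round, audit $p$ on $P$ against $1$ and $1-2h_p$. Put $M=Q+\sigma$. This is the marginal of the nonnegative measure $(1+y-p)P$, and $|M[1]-1|\le3\gamma$. Run $\mathrm{Challenge}(\bar M,D)$. If it passes, return $p$. If it returns $f$, audit $p$ against $f$, and reject if this audit passes. There are at most $\gamma^{-2}+1$ rounds.

If $Q=D$, a returned $f$ satisfies $-\sigma[f]=D[f]-M[f]>15\gamma$ by (1). Its audit fails, so we never reject.

If $p$ is returned, then for every $c\in\mathcal C$,

$$|\sigma[c]|\le|M[c]-D[c]|+|Q[c]-D[c]|\le2\epsilon+3\gamma.$$

By (3), $Q[|p-c|]\le\mathrm{err}_P(c)+4\epsilon+9\gamma$ and $\mathrm{err}_P(h_p)\le Q[|p-c|]+3\gamma$. Both claims follow from $12\gamma\le\epsilon$. ∎

### Proof of Proposition 1

Apply Lemma 4 to the training distribution. This gives a predictor $p$, fixed from now on, with $D[|p-c|]\le\mathrm{err}_P(c)+5\epsilon$ for all $c\in\mathcal C$. Put $s_1=p$ and $s_0=1-p$. We now maintain $\pi$ for the test marginal $Q$.

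In each round, perform the basic checks and balance against $s_0$ and $s_1$. The nonnegative measures

$$M_j=s_jG+(1-s_j)D,\qquad j=0,1,$$

satisfy $M_j[g]-D[g]=(G-D)[s_jg]$. In particular, their masses are within $6\gamma$ of $1$.

Run $\mathrm{Challenge}(\bar M_j,D)$ for both $j$. If one returns $f$, balance against $s_jf$. This must fail, since otherwise Lemma 3 and (1) would give $|\bar M_j[f]-D[f]|\le12\gamma$. Within $\gamma^{-2}+1$ rounds both challenges therefore pass, and we return $(p,w)$.

Lemma 3 gives the two bounds on abstention. The two passes give $|(G-D)[s_jc]|\le\epsilon+6\gamma$ for all $c\in\mathcal C$. Since $|p-c|=s_1-s_1c+s_0c$ and $wQ\le KG$,

$$\frac1K\,Q[w|p-c|]\le G[|p-c|]\le D[|p-c|]+2\epsilon+18\gamma\le\mathrm{err}_P(c)+8\epsilon .$$

The error bound follows from $w\,\ell_p\le w|p-c|+\ell_c$. ∎

### Proof of Theorem 1

**(a)** Run the tester-learner on each of

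$$\tfrac12(Q\otimes1+D\otimes0)\qquad\text{and}\qquad\tfrac12(Q\otimes0+D\otimes1). \tag{4}$$

Estimate the error of each returned classifier within $\epsilon$, with failure probability $0.01$. Accept if both runs accept and both estimates are at least $1/2-\epsilon$.

If $Q=D$, both distributions equal $D\otimes\frac12$, on which every classifier has error $1/2$. We accept with probability at least $0.78$.

If $d_{\mathcal C}(Q,D)>6\epsilon$, one of the distributions in (4) has optimum below $1/2-3\epsilon$. Except with probability $0.11$, that run rejects or produces an estimate below $1/2-\epsilon$. A majority vote over constantly many repetitions gives the required probabilities.

**(b)** Return $h_p$ from Lemma 4.

**(c)** We prove a tolerant version. Apply Proposition 1 with $K=1$, and estimate $Q[1-w]$ within $\epsilon/3$. Reject if the estimate exceeds $\tau+2\epsilon/3$. This does not happen if $\mathrm{TV}_1(Q,D)\le\tau$.

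On acceptance, $Q[1-w]\le\tau+\epsilon$. The classifier $wp+(1-w)/2$ then has test error

$$P'[w\,\ell_p]+Q[1-w]/2\le\lambda+\tau/2+9\epsilon .$$

Take $\tau=0$.

**(d)** Run the TDS learner with test marginal $Q$ and each of the training distributions $D\otimes0$ and $D\otimes1$. Accept if both runs accept. If $Q=D$, this has probability at least $0.8$.

Suppose $Q[c]>D[c]+2\epsilon$, and consider the first run. Its output has the same law for $P'=Q\otimes0$, where $\lambda=0$, and for $P'=Q\otimes c$, where $\lambda\le D[c]$. The two errors of any classifier sum to at least $Q[c]$. Every acceptance therefore violates one of the two guarantees, so the run accepts with probability at most $0.2$.

If $D[c]>Q[c]+2\epsilon$, apply the same argument to the second run, with $Q\otimes1$ and $Q\otimes c$. A majority vote completes the proof. ∎

In (d), both training distributions have optimum $0$. The reduction therefore also applies to TDS learners with the weaker guarantee $\lambda+O(\mathrm{opt}_P)+\epsilon$.

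### Proof of Theorem 2

**(a) and (b).** Take $K=1$ for (a). Maintain a predictor $p$ for $P$ and a predictor $\pi$ comparing its marginal $Q$ with $D$. In each round, perform the basic checks and form

$$M=\frac{wP}{K}+\big((1-v)D\big)\otimes\tfrac12,\qquad M'=(vD)\otimes p+\big((1-v)D\big)\otimes\tfrac12 .$$

The marginal of $M$ is $G$, so $|M[1]-1|\le6\gamma$. The marginal of $M'$ is exactly $D$, so $\mathrm{acc}(M')\ge0.9$. Run $\mathrm{Challenge}(\bar M,M')$.

Suppose it returns $f$. Write $f_j=f(\cdot,j)$ and $f_p=pf_1+(1-p)f_0$. Since $f=f_p+(y-p)(f_1-f_0)$,

$$M[f]-M'[f]=\frac1K\,P\big[(y-p)\,w\,(f_1-f_0)\big]+(G-D)[f_p].$$

Audit $p$ against $w(f_1-f_0)$, and balance against $f_p$. If both passed, we would have $|\bar M[f]-M'[f]|\le6\gamma+3\gamma+6\gamma$, contradicting Lemma 1. So one of them fails. By Lemma 2, a challenge passes within $2\gamma^{-2}+1$ rounds.

At that point estimate $Q[1-w]$ within $\gamma$, and reject if the estimate exceeds $\tau+7K\gamma$. By Lemma 3, we do not reject when $\mathrm{TV}_K(Q,D)\le\tau$. On acceptance, $Q[1-w]\le\tau+8K\gamma$. Obtain $h$ satisfying (2) for $R=\bar M$, and return

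$$h'=wh+(1-w)/2 .$$

To bound its error, write $\mathrm{adv}_\mu(g)=\mu[\frac12-\ell_g]$. Uniform labels contribute nothing to this quantity, and $\ell_g$ is affine in $g$. Thus, for every $c\in\mathcal C$,

$$\mathrm{adv}_P(h')=K\,\mathrm{adv}_M(h),\qquad K\,\mathrm{adv}_M(c)\ge\mathrm{adv}_P(c)-\tfrac12Q[1-w].$$

By (1), $\mathrm{adv}_M$ and $\mathrm{adv}_{\bar M}$ differ by at most $3\gamma$.

For (a), these relations give $\mathrm{opt}_{\bar M}\le\mathrm{opt}_P+\tau/2+7\gamma$. Therefore

$$\mathrm{err}_P(h')\le\mathrm{err}_{\bar M}(h)+3\gamma\le\psi(\mathrm{opt}_P+\tau/2+7\gamma)+5\gamma .$$

For (b), inequality (2) gives $\mathrm{adv}_M(h)\ge\mathrm{adv}_M(c)-\epsilon-8\gamma$. Therefore

$$\mathrm{err}_P(h')\le\mathrm{opt}_P+\tau/2+K(\epsilon+12\gamma).$$

Both claims follow from $\gamma\le\epsilon/20$.

If a Boolean output is wanted, note that $h'$ is the average of $\mathbf 1_{\{h'>t\}}$ over uniform $t\in[0,1]$. By Markov's inequality, a random threshold has error at most $\mathrm{err}_P(h')+\epsilon$ with probability at least $\epsilon/2$. We can draw $O(\epsilon^{-1}\log(1/\delta))$ thresholds and validate them on $P$.

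**(c)** Put $\nu=KP_{\rm in}$. Let $\hat P=P$ in the oblivious case, and let $\hat P$ be the empirical distribution of the clean draws in the adaptive case. In both cases $\hat P=u^*\nu$ for some function $u^*$ with values in $[0,1]$. We may assume that

$$|\hat P[f]-P[f]|\le\gamma \tag{5}$$

whenever $f$ is a restriction of $A$ or the loss of a possible output of $A$. This is trivial in the oblivious case. In the adaptive case these functions form a fixed family of size at most $(m+1)2^{bm+T}$. Hoeffding's inequality and a union bound give (5) with probability $0.99$ once $N\ge C(bm+T)/\gamma^2$, for an absolute constant $C$.

Write $P=D\otimes p^*$ and $V=K+1$. We work with pairs $\theta=(u,p)$ of $[0,1]$-valued functions in $L^2(\nu)\times L^2(D)$, and put $\theta^*=(u^*,p^*)$. For $f$ with values in $[0,1]$, the functional

$$\Phi_f(\theta)=(D\otimes p)[f]-\nu[uf]$$

is affine, with gradient $(-f,\ f_1-f_0)$.

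Start from $\theta_1=(\frac12,\frac12)$ and run $J=\lceil36V^2/\gamma^4\rceil$ rounds. In round $i$, put $M_i=u_i\nu$ and choose a direction $g_i$ as follows.

1. Estimate $\Phi_1(\theta_i)=1-M_i[1]$ within $\gamma$. If the estimate has absolute value at least $2\gamma$, take $g_i=\pm\nabla\Phi_1$, with its sign. Since $\Phi_1(\theta^*)=0$, we have $\langle g_i,\theta_i-\theta^*\rangle\ge\gamma$.

2. Otherwise $|M_i[1]-1|\le3\gamma$, and we run $\mathrm{Challenge}(\bar M_i,D\otimes p_i)$. If it returns $f$, take $g_i=\nabla\Phi_f$. By (1) and (5),
$$\langle g_i,\theta_i-\theta^*\rangle=\Phi_f(\theta_i)-\Phi_f(\theta^*)\ge18\gamma-3\gamma-\gamma\ge\gamma.$$

3. If the challenge passes, obtain $h_i$ satisfying (2) for $R=\bar M_i$, and take $g_i=(-\ell_{h_i},0)$. Then
$$\langle g_i,\theta_i-\theta^*\rangle=\hat P[\ell_{h_i}]-M_i[\ell_{h_i}]\ge-2 .$$
Since $M_i\le\nu$, we have $\mathrm{opt}_{\bar M_i}\le K\,\mathrm{opt}_{\rm in}+3\gamma$. Hence $M_i[\ell_{h_i}]\le\Psi$, where $\Psi=\psi(K\,\mathrm{opt}_{\rm in}+3\gamma)+5\gamma$.

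Let $\theta_{i+1}$ be $\theta_i-g_i/\sqrt J$, clipped to $[0,1]$. This is online gradient descent (Zinkevich, 2003). Both $\|g_i\|^2$ and $\|\theta_1-\theta^*\|^2$ are at most $V$, and

$$\|\theta_{i+1}-\theta^*\|^2\le\|\theta_i-\theta^*\|^2-\frac2{\sqrt J}\langle g_i,\theta_i-\theta^*\rangle+\frac VJ.$$

Summing gives

$$\sum_{i=1}^J\langle g_i,\theta_i-\theta^*\rangle\le V\sqrt J\le\gamma^2J/6. \tag{6}$$

Let $I$ be the set of rounds of the third kind. By (6), $\gamma(J-|I|)-2|I|\le\gamma^2J/6$, which implies $|I|\ge\gamma J/6$. The other rounds contribute nonnegative terms to (6). Dropping them gives

$$\frac1{|I|}\sum_{i\in I}\hat P[\ell_{h_i}]\le\Psi+\gamma .$$

Return the average of the $h_i$ over $i\in I$. By (5), its error on $P$ is at most $\Psi+2\gamma\le\psi(K\,\mathrm{opt}_{\rm in}+\epsilon)+\epsilon$. ∎

### Proof of Theorem 3

**Lemma 5.** *Let $\phi$ be a bounded measurable map into a separable Hilbert space, let $c$ be bounded and measurable, and let $\rho,\eta>0$. Suppose every distribution $Q$ with $\|Q[\phi]-D[\phi]\|<\rho$ satisfies $Q[c]\le D[c]+\eta$. Then there is $u$ with $\|u\|\le\eta/\rho$ such that*

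$$c(x)\le D[c]+\eta+\langle u,\phi(x)-D[\phi]\rangle\qquad\text{for all }x .$$

*Proof.* The pairs $(z,s)=(Q[\phi]-D[\phi],\,Q[c]-D[c])$ form a convex set containing the origin. It is disjoint from the open convex set $\{\|z\|<\rho\}\times(\eta,\infty)$. Separation gives $(u,\alpha)\ne0$, with $\alpha\ge0$, such that all these pairs satisfy

$$\alpha s-\langle u,z\rangle\le\alpha\eta-\rho\|u\| .$$

At the origin this gives $\rho\|u\|\le\alpha\eta$. Hence $\alpha>0$, and we may take $\alpha=1$. Now let $Q$ be the point mass at $x$. ∎

**(a)** Fix the random bits $\omega$, and run the algorithm with exact answers for $P_0=D\otimes\frac12$. Let $F_1,\dots,F_q$ be its queries and $h$ its output, with $h=0$ if it rejects. List the $2q+1$ functions $F_i(\cdot,0)$, $F_i(\cdot,1)$ and $h$ as $f_{\omega,j}$. Define $\phi(x)$ to be the function $(\omega,j)\mapsto f_{\omega,j}(x)$ in $L^2$, with $j$ uniform. Then $\|\phi(x)\|\le1$. We claim that

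$$d_{\mathcal C}(Q,D)>4\epsilon\quad\Longrightarrow\quad\|Q[\phi]-D[\phi]\|^2>\xi^2/q. \tag{7}$$

For such a $Q$, one of the distributions in (4), call it $P$, has $\mathrm{opt}_P<1/2-2\epsilon$. Consider the oracle for $P$ that answers $P_0[F]$ whenever this is valid, and answers $P[F]$ otherwise.

Suppose $|(Q-D)[f_{\omega,j}]|\le2\xi$ for every $j$. Then $|P[F_i]-P_0[F_i]|\le\xi$ for every $i$, so the runs on $P$ and $P_0$ coincide. If they accept, then

$$\mathrm{err}_P(h)\ge\tfrac12-\tfrac12|(Q-D)[h]|\ge\tfrac12-\epsilon>\mathrm{opt}_P+\epsilon.$$

By soundness, the probability that all the differences are small and the run on $P_0$ accepts is at most $0.1$. That run accepts with probability at least $0.9$. So with probability at least $0.8$ some difference exceeds $2\xi$, and

$$\|Q[\phi]-D[\phi]\|^2\ge\frac{0.8\cdot4\xi^2}{2q+1}>\frac{\xi^2}{q}.$$

This proves (7). Apply Lemma 5 to $c$ and $-c$, with $\rho=\xi/\sqrt q$ and $\eta=4\epsilon$.

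**(b)** Put $\rho=\epsilon/B$, $L=20/\rho$ and $\gamma=\rho^2/400$. Let $\Gamma(x)=\sum_i\zeta_i\phi_i(x)$, where the $\zeta_i$ are independent standard Gaussians and the $\phi_i$ are the coordinates of $\phi$ in an orthonormal basis. A *random feature* $f$ is $\Gamma/L$, clipped to $[-1,1]$.

Let $\mu$ be a signed measure with $|\mu|(\Omega)\le2$ and $\|\mu[\phi]\|\ge\rho$. Then $\mu[\Gamma]$ is a centred Gaussian with standard deviation at least $\rho$. Thus $|\mu[\Gamma]|\ge\rho/2$ with probability at least $0.6$.

Since $(|t|-L)_+\le t^2/(4L)$, clipping $\Gamma$ to $[-L,L]$ changes $\mu[\Gamma]$ by at most $\rho/40$ in expected absolute value. By Markov's inequality, the change is at most $\rho/4$ with probability at least $0.9$. Consequently

$$\Pr\big(|\mu[f]|\ge5\gamma\big)\ge1/2. \tag{8}$$

The tester draws five random features and queries $Q[f]$ for each, with tolerance $\gamma$. It rejects if some answer differs from $D[f]$ by more than $\gamma$. It always accepts $Q=D$. By (8), if $\|(Q-D)[\phi]\|\ge\rho$, it accepts with probability at most $1/32$.

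The learner maintains $p$ as in Lemma 2, using one query per audit. In each round it audits against $1$, $1-2h_p$ and $O(\log(1/\gamma))$ fresh random features. When all of these pass, it returns $h_p$. There are at most $\gamma^{-2}+1$ rounds. By (8) and a union bound, the probability that it stops with $\|\sigma[\phi]\|\ge\rho$ is at most $1/20$.

Outside these two failure events, an accepted run satisfies

$$|\sigma[g_+-c]|\le Q[g_+-g_-]\le\epsilon+2B\rho=3\epsilon$$

for every $c\in\mathcal C$. Also $|b_+|\le|D[g_+]|+B\le3B$, so

$$|\sigma[g_+]|\le9B\gamma+B\rho\le3\epsilon/2 .$$

Thus $|\sigma[c]|\le9\epsilon/2$. By (3), $\mathrm{err}_P(h_p)\le\mathrm{err}_P(c)+9\epsilon+6\gamma\le\mathrm{err}_P(c)+10\epsilon$. ∎

### Proof of Corollary 2

We use the following linear programming duality (Bazzi, 2009). If $|Q[c]-D[c]|\le\eta$ for every $k$-wise uniform $Q$, then $c$ has sandwiching polynomials of degree at most $k$ with $D[g_+-g_-]\le2\eta$.

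Apply this on $n/2$ coordinates containing those on which $c$ depends, and make the remaining coordinates independent and uniform. We obtain a $k$-wise uniform $Q$ with $d_{\mathcal C}(Q,D)>4\epsilon$. By invariance of $\mathcal C$, implication (7) applies to every image of $Q$ under permutations and sign changes.

Expand $\phi=\sum_S\hat\phi(S)\chi_S$ in characters, so that $\sum_S\|\hat\phi(S)\|^2\le1$. Let $\beta_s$ be the average of $Q[\chi_S]^2$ over sets of size $s$. Average (7) over the images of $Q$. The sign changes remove the cross terms, giving

$$\xi^2/q\le\sum_{S\ne\emptyset}\|\hat\phi(S)\|^2\beta_{|S|}\le\max_{s\ge1}\beta_s .$$

We have $\beta_s=0$ for $1\le s\le k$ and for $s>n/2$. For the remaining $s$, put $j=\lfloor k/2\rfloor$. The characters $\chi_U$ with $|U|=j$ are orthonormal in $L^2(Q)$. For every set $S_0$ of size $s-j$, Bessel's inequality gives

$$\sum_{|U|=j,\ U\cap S_0=\emptyset}Q[\chi_{S_0\cup U}]^2\le1 .$$

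The sum has $\binom{n-s+j}{j}\ge\binom{n/2}{j}$ terms. Averaging over $S_0$ yields $\beta_s\le\binom{n/2}{j}^{-1}$, which proves the claim. ∎
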